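# Tonic or Rhythmic Co-contraction: Exact Feedforward-Feedback Control of an Undamped Joint in the High-Precision Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A limb can be kept on target by sensory feedback, or by stiffening it through muscle co-contraction. Existing models balance the two numerically, within a restricted class of policies. Here we determine the balance among all causal policies in the high-precision limit, where noise is small and position errors are weighted by the inverse noise variance. For smooth, fully actuated limb models that are affine in the muscle activations, we show that the optimal cost converges to that of a deterministic problem for the Kalman covariance. We then solve the long-run version of this problem exactly for an inverted forearm without damping, sensory delay or saturation. The optimal co-contraction is either constant or a periodic elliptic wave, although nothing in the task is periodic. Its mean increases strictly with sensory noise. The wave is optimal for some accuracy weight if and only if $g\eta/\sigma>5\cot(\pi/5)$, where $g$ is the destabilizing load and $\sigma,\eta$ are the motor and sensory noise levels. The proof identifies the mean estimation error with a Lyapunov exponent of Hill's equation at a complex energy.

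## Introduction

Humans meet unstable loads in two ways. They correct errors from sensory information [3], and they co-activate antagonist muscles, whose stiffness opposes a deviation before it is sensed [2, 4]. The basic model of this trade-off is Hogan's inverted forearm [2]. It is hard to optimize because stiffness multiplies the hidden state, so that the control also changes the quality of the state estimate.

Current approaches are therefore approximate. They include iterative local methods [5, 6, 7], open-loop stochastic planning [8], and the joint optimization of a plan and feedback gains [9, 10]. Berret and Jean [1] restrict the policy to a feedforward plan plus linear feedback on a Kalman estimate, and reduce the problem to a deterministic one by statistical linearization. They find numerically that co-contraction grows with sensory noise. A revised version of [1] also treats the limits of perfect and absent sensing, and proves that the approximate cost is monotone in sensory precision. The available error estimates [11] concern the evaluation of policies in the restricted class. These works leave open whether the class loses anything against general causal policies, and what the global optimum is between the two sensing limits.

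We address both questions in the high-precision limit. We first prove that the restriction loses nothing in this limit, for a class of nonlinear multi-joint models with damping, first-order sensory delays and signal-dependent noise (Theorem 1). Our main result is the global long-run optimum for one undamped joint with noisy, undelayed position sensing (Theorem 2). For the bilinear form of this model with cost-free corrective torque, the solution is exact at every noise level (Corollary 3). We then describe its dependence on sensory noise (Theorem 4). When motor noise is below an explicit threshold, the optimum passes from weak to strong constant co-contraction through a rhythmic phase.

Several ingredients have precedents.

- Deterministic covariance planning is classical when the planned variable affects only the sensor [12]. Theorem 1 combines this idea with cheap control [13] and conditionally Gaussian filtering [14].
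- Parametric vibration is known to stabilize equilibria [15] and to reduce the conditional variance of one quadrature of a measured oscillator [16].
- The complex form of the covariance equation is familiar from continuous quantum measurement [17].
- Elliptic potentials solve other spectral optimization problems [18, 19, 20], and our optimality certificate follows the variational method of Lax and Levermore [21].

To our knowledge, the spectral problem below and its solution are new.

## Results

### High-precision limit of the partially observable problem

**Problem formulation and hypotheses.** The state $x=(\theta,\omega,z)$ consists of joint angles and velocities $\theta,\omega\in\mathbb R^d$ and, possibly, sensory states $z$. The muscle activations $u$ take values in $U=[0,1]^{n_u}$. For $0<\varepsilon\le1$, consider

$$dx_t=f(x_t,u_t)\,dt+\varepsilon G(x_t,u_t)\,dw_t,\qquad dy_t=Cx_t\,dt+\varepsilon H\,dv_t, \tag{1}$$

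where $f(x,u)=(\omega,\ a(x)+b(x)u,\ f^z(x))$, the matrices $C,H$ are constant, and $H$ is invertible.

Let $\theta^r\in C^2([0,T],\mathbb R^d)$ be the desired motion. Set $m=(\theta^r,\dot\theta^r,z^r)$, where $\dot z^r=f^z(m)$ and $z^r(0)$ is given. We take $y_0=0$ and $x_0=m(0)+\varepsilon\xi_0$, with $\xi_0\sim\mathcal N(0,P_0)$ and $P_0\succ0$. The variable $\xi_0$ and the Wiener processes $w,v$ are independent. We assume:

- **(H1)** The maps $f$ and $G$ are affine in $u$ and $C^2$ in $x$. Their first and second $x$-derivatives are bounded for $u\in U$.
- **(H2)** The matrix $b(m(t))$ has rank $d$ for all $t$. Some continuous $\bar u$, with values in the interior of $U$, satisfies $\dot m=f(m,\bar u)$.

A control is *admissible* if it is a nonanticipative Borel functional of $y$ with values in $U$, and (1) is understood in the weak sense. The cost and the value are

$$\mathbb J_\varepsilon(u)=\mathbb E\int_0^T\Big(|u_t|^2+\varepsilon^{-2}(\theta_t-\theta^r)^\top Q(\theta_t-\theta^r)\Big)dt,\qquad V_\varepsilon=\inf_{u\text{ admissible}}\mathbb J_\varepsilon(u),$$

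with $Q\succ0$. Under this scaling, co-contraction and error have comparable costs, while the effort of small corrections vanishes.

**Reduction to a deterministic problem.** A *plan* is a measurable function $u^{\rm ol}:[0,T]\to U$ with $\dot m=f(m,u^{\rm ol})$. Given a plan, set $A=\partial_xf(m,u^{\rm ol})$ and $G=G(m,u^{\rm ol})$, and define

$$\dot P=AP+PA^\top-PC^\top(HH^\top)^{-1}CP+GG^\top,\qquad P(0)=P_0, \tag{2}$$

$$\mathcal J(u^{\rm ol})=\int_0^T\big(|u^{\rm ol}|^2+\operatorname{tr}(QP_{\theta\theta})\big)\,dt .$$

**Theorem 1.** *Under (H1) and (H2), $\mathcal J$ attains its minimum $V_0$ over plans, and $V_\varepsilon\to V_0$ as $\varepsilon\to0$.*

*Plans that stay at a positive distance from $\partial U$ come arbitrarily close to $V_0$. For each such plan and each $\delta>0$, there is a bounded gain $L(\cdot)$, independent of $\varepsilon$, such that*

$$u_t=\operatorname{proj}_U\big(u^{\rm ol}(t)+L(t)(\hat x_t-m(t))\big) \tag{3}$$

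*satisfies $\lim_{\varepsilon\to0}\mathbb J_\varepsilon(u)\le\mathcal J(u^{\rm ol})+\delta$. Here $\hat x$ is the Kalman–Bucy filter of the system linearized along $(m,u^{\rm ol})$.*

Up to saturation and the use of a linear filter, (3) is the architecture of [1]. In this limit, nothing is gained by adapting co-contraction to the observations. All proofs are given in Methods.

### Application to the stabilization task

**The inverted forearm.** Consider the two-muscle model of [1, 2] without damping or delay:

$$I\ddot\theta=k_n(u_1-u_2)-k_s(u_1+u_2)\theta+k_g\sin\theta-k_{s_0}\theta+\varepsilon I\sigma\dot w,\qquad dy=\theta\,dt+\varepsilon\eta\,dv, \tag{4}$$

with $\theta^r=0$. All parameters are positive, and $k_g>k_{s_0}$. The plans are the functions with $u_1=u_2$. Introduce the stiffness, the load and the accuracy weight

$$k=\frac{k_s(u_1+u_2)}{I},\qquad g=\frac{k_g-k_{s_0}}{I},\qquad q=\frac{2k_s^2Q}{I^2}.$$

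Then $(2k_s^2/I^2)\mathcal J$ equals $J_T(k)=\int_0^T(k^2+qP_{11})\,dt$, where

$$\dot P_{11}=2P_{12}-\frac{P_{11}^2}{\eta^2},\quad \dot P_{12}=P_{22}+(g-k)P_{11}-\frac{P_{11}P_{12}}{\eta^2},\quad \dot P_{22}=2(g-k)P_{12}+\sigma^2-\frac{P_{12}^2}{\eta^2}. \tag{5}$$

We minimize $J_T$ over all real $k\in L^2$. Throughout,

$$s=\sigma/\eta,\qquad \mu=2q\eta^2,\qquad \zeta=g+is .$$

Square roots are principal, $\langle\cdot\rangle$ is the mean over a period, and constants count as periodic functions. For $e_3<e_2<e_1$, the associated *cnoidal wave* is

$$k(t)=e_1+e_2-e_3-2(e_2-e_3)\operatorname{sn}^2\!\Big(\sqrt{e_1-e_3}\;t\ \Big|\ \frac{e_2-e_3}{e_1-e_3}\Big), \tag{6}$$

where the second argument of the Jacobi function is its parameter.

**Theorem 2.** *Let $g,\sigma,\eta,q>0$. There are a number $J^*$ and a strictly positive periodic function $k^*$ with the following properties.*

*(a) For each $P_0\succ0$ there is a constant $c$ such that, for all $T>0$ and all $k\in L^2(0,T)$,*

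$$J_T(k)\ge TJ^*-c,\qquad J_T(k^*)\le TJ^*+c .$$

*Up to time shifts, $k^*$ is the only periodic $k\in L^2_{\rm loc}$ with $J_T(k)/T\to J^*$.*

*(b) Rhythmic case. Suppose that real numbers $e_3<e_0<e_2<e_1$ satisfy*

$$\begin{gathered}e_1+e_2+e_3+2e_0=4g,\\ (\zeta-e_0)\sqrt{\zeta-e_1}\sqrt{\zeta-e_2}\sqrt{\zeta-e_3}=i\mu s/8,\\ \int_{e_3}^{e_2}\frac{(x-e_0)\sqrt{(e_1-x)(e_2-x)(x-e_3)}}{(x-g)^2+s^2}\,dx=0 .\end{gathered} \tag{7}$$

*Then they are unique, $k^*$ is the wave (6), and*

$$J^*=8(g^2-s^2)-2\,(e_1^2+e_2^2+e_3^2+2e_0^2).$$

*(c) Tonic case. If (7) has no such solution, then $k^*$ is constant. It is the minimizer, and $J^*$ is the minimum, of $e\mapsto e^2+\mu\operatorname{Re}\sqrt{\zeta-e}$.*

**Corollary 3.** *(i) If $\max k^*<2k_s/I$, the value of the nonlinear problem (4) satisfies*

$$\Big|\frac{2k_s^2}{I^2}\lim_{\varepsilon\to0}V_\varepsilon-TJ^*\Big|\le c\qquad\text{for all }T>0 .$$

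*(ii) Consider the bilinear system*

$$\ddot\theta=(g-k_t)\theta+\tau_t+\sigma\dot w,\qquad dy=\theta\,dt+\eta\,dv,\qquad(\theta_0,\dot\theta_0)\sim\mathcal N(0,P_0).$$

*Allow all nonanticipative functionals $k,\tau$ of $y$ such that, on each finite interval, $k$ is bounded and $\mathbb E\int\tau^4dt<\infty$. Then*

$$\inf_{k,\tau}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(k_t^2+q\theta_t^2)\,dt=J^*.$$

*The infimum is approached by $k=k^*(t)$ and linear feedback $\tau$ on the Kalman estimate. In the rhythmic case, the infimum over policies with constant stiffness is strictly larger.*

**Dependence on sensory noise.** Define

$$\Psi(\varphi)=\cot2\varphi+\frac{4(1+\sin\varphi)}{\cos\varphi},\qquad \Lambda=\frac{8\tan^2(\pi/5)}{5^{7/2}\cos(\pi/10)\sqrt{\cos(\pi/5)}}\approx0.01766 .$$

**Theorem 4.** *Fix $g,\sigma>0$, and let $k^*$ be the optimum of Theorem 2.*

*(a) The mean co-contraction $\langle k^*\rangle$ is strictly increasing in $\eta$ and in $q$.*

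*(b) If $g\eta/\sigma\le5\cot(\pi/5)\approx6.88$, then $k^*$ is tonic for every $q$. Otherwise it is rhythmic exactly for $q$ in an interval $(q_-,q_+)$ with $0<q_-<q_+$, and*

$$q_+=\frac{8s^{3/2}(1+\sin\varphi_+)}{\eta^2\cos^2\varphi_+\sqrt{\sin2\varphi_+}},$$

*where $\varphi_+$ is the root of $\Psi(\varphi)=g/s$ in $(\pi/10,\pi/2)$.*

*(c) If $q\sigma^2\ge\Lambda g^{7/2}$, then $k^*$ is tonic for every $\eta$. Otherwise there are $0<\eta_-<\eta_+<\infty$ such that $k^*$ is a constant below $4g/5$ for $\eta\le\eta_-$, rhythmic for $\eta_-<\eta<\eta_+$, and a constant above $4g/5$ for $\eta\ge\eta_+$.*

With the inertia, load, muscle stiffness, motor noise and position weight of [1], one finds $g\approx28.9\ \mathrm s^{-2}$ and $q\sigma^2/g^{7/2}\approx0.0054$. The idealized model (4) therefore has a rhythmic window for these values. The equation $q=q_+$ gives $\eta_+\approx3.0^\circ\sqrt{\mathrm s}$, which lies within the range of visual noise examined in [1].

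**Damping and sensory delays.** We do not know the optimum when damping and delays are present, but rhythm can still be advantageous. As in [1], add to (4) the torque $-(k_{d_0}+k_d(u_1+u_2))\dot\theta$, with $k_{d_0}>0$ and $k_d\ge0$. Replace the observation by proprioceptive and visual channels

$$dz^j=\frac{\theta-z^j}{\rho_j}\,dt+\varepsilon\gamma_j\,dw^j,\qquad dy^j=z^j\,dt+\varepsilon\eta_j\,dv^j,\qquad j\in\{p,v\},$$

with $\rho_j,\eta_j>0$. Theorem 1 applies to this model.

**Proposition 5.** *Suppose that the linearized joint is underdamped at $u_1=u_2=1$, as it is for the parameters of [1]. Fix all parameters except $\sigma$. Over constant plans, the infimum of $\limsup_{T\to\infty}\mathcal J/T$ has a positive lower bound independent of $\sigma$. Over periodic plans, it tends to zero as $\sigma\to0$.*

## Discussion

In the high-precision limit, a feedforward plan with linear feedback performs as well as any causal controller. For the undamped joint, the best long-run plan can be written down, and the increase of co-contraction with sensory noise becomes a theorem.

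The exact solution also shows that a stationary task need not have a stationary optimum. One interpretation is that quadratic effort makes additional tone increasingly expensive, whereas oscillation supplies effective stiffness without raising the mean activation. In the rhythmic phase, optimizing over steady states misses the long-run optimum. The formulas of Theorem 2 provide a benchmark for numerical methods such as [1, 7, 9].

The results have limits. Hypotheses (H1) and (H2) exclude muscle activation dynamics, and require Coriolis terms to be cut off at large velocities. The optimum is approached with high feedback gains, and the model parameters are assumed known. The pulses used for Proposition 5 are finely tuned, and we do not claim that humans use this strategy. The exact optimum with damping, with delays, or for several joints remains open.

## Methods

### Proof of Theorem 1

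For any measurable $u:[0,T]\to U$, let $x^u=(\theta^u,\omega^u,z^u)$ solve $\dot x=f(x,u)$ with $x(0)=m(0)$. Set $A^u=\partial_xf(x^u,u)$ and $G^u=G(x^u,u)$. Let $P^u$ solve (2) with these coefficients, and define $\mathcal J(u)$ as before. All these quantities are bounded uniformly in $u$. Below, $c$ denotes constants independent of $u$ and $\varepsilon$.

*Step 1: compactness.* Suppose $\|\theta^{u_j}-\theta^r\|_{L^2}\to0$. Along a subsequence, $u_j$ converges weakly to some $u$. Since $f$ is affine in the control, $x^{u_j}\to x^u$ uniformly. Hence $x^u=m$, and $u$ is a plan.

The coefficients $A^{u_j}$ and $G^{u_j}$ converge weakly to $A^u$ and $G^u$. Along a further subsequence, $G^{u_j}(G^{u_j})^\top$ converges weakly to some $\mathcal G\succeq G^u(G^u)^\top$. The equi-Lipschitz functions $P^{u_j}$ then converge uniformly to the solution of (2) with source $\mathcal G$, which dominates $P^u$. Thus $\liminf\mathcal J(u_j)\ge\mathcal J(u)$ along this subsequence.

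It follows that $V_0$ is attained. It also follows that for each $\delta>0$ there is $\delta'>0$ such that

$$\|\theta^u-\theta^r\|_{L^2}\le\delta'\quad\Longrightarrow\quad\mathcal J(u)\ge V_0-\delta. \tag{8}$$

*Step 2: a conditionally Gaussian model.* Let $u$ be admissible. Then $x^u,A^u,G^u,P^u$ are bounded nonanticipative functionals of $y$. Define $\xi$ by $d\xi=A^u\xi\,dt+G^udw$, starting from $\xi_0$, and put $\rho=(x-x^u)/\varepsilon-\xi$. By (H1),

$$d\rho=\big(A^u\rho+O(|x-x^u|^2/\varepsilon)\big)dt+O(|x-x^u|)\,dw,\qquad\rho_0=0.$$

The Burkholder–Davis–Gundy and Gronwall inequalities give, successively,

$$\mathbb E\sup_t|x-x^u|^4\le c\varepsilon^4,\qquad\mathbb E\sup_t|\rho|^2\le c\varepsilon^2 . \tag{9}$$

These bounds hold under every equivalent measure for which $w$ is a Wiener process and $\xi_0$ keeps its law.

Put $\tilde v=v+\int H^{-1}C\rho\,dt$, and let $Z$ be the Girsanov exponential that removes this drift. Stop $Z$ when $\int|\rho|^2dt$ reaches a given level. By (9), the resulting measure has relative entropy at most $c\varepsilon^2$, whatever the level. Hence $Z$ is a uniformly integrable martingale. It defines a probability $\tilde{\mathbb P}$, and Pinsker's inequality gives $\|\tilde{\mathbb P}-\mathbb P\|_{TV}\le c\varepsilon$.

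Under $\tilde{\mathbb P}$, the pair $(w,\tilde v)$ is a Wiener process independent of $\xi_0$, and

$$dy=C(x^u+\varepsilon\xi)\,dt+\varepsilon H\,d\tilde v .$$

This model is linear in $\xi$, with bounded coefficients that depend only on past observations. By the conditionally Gaussian filtering theorem [14, Theorems 12.6 and 12.7], the law of $\xi_t$ given the observations up to time $t$ is Gaussian with covariance $P^u(t)$.

*Step 3: lower bound.* Let $\chi_j(X)=\min(X^\top QX,j)$. By Anderson's inequality, translating a centered Gaussian vector cannot decrease the expectation of $\chi_j$. Therefore

$$\tilde{\mathbb E}\,\chi_j\big((\theta^u-\theta^r)/\varepsilon+\xi^\theta\big)\ge\tilde{\mathbb E}\operatorname{tr}(QP^u_{\theta\theta})-\delta_j,$$

where $\delta_j\to0$ uniformly in $t,u,\varepsilon$. The function $\chi_j$ is bounded and Lipschitz, and $P^u$ is bounded. The total variation bound and (9) thus give

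$$\mathbb J_\varepsilon(u)\ge\mathbb E\,\mathcal J(u)-T\delta_j-c_j\varepsilon .$$

For controls of bounded cost, (9) also gives $\mathbb E\|\theta^u-\theta^r\|_{L^2}^2=O(\varepsilon^2)$. Using (8) and $\mathcal J\ge0$, we obtain $\liminf V_\varepsilon\ge V_0$.

*Step 4: upper bound.* Convex combinations of an optimal plan and $\bar u$ give plans at a positive distance from $\partial U$, with costs approaching $V_0$. Fix any plan at a positive distance from $\partial U$. Put $B=\partial_uf(m,u^{\rm ol})$ and $K=PC^\top(HH^\top)^{-1}$. For $\kappa\ge1$, define

$$L\xi=-b(m)^+\big((A\xi)^\omega+\kappa^2\xi^\theta+2\kappa\xi^\omega\big),\qquad b^+=b^\top(bb^\top)^{-1}.$$

The filter in (3) is $\hat x=m+\varepsilon\hat\xi$, where $\hat\xi_0=0$ and

$$d\hat\xi=(A+BL)\hat\xi\,dt+K\big(\varepsilon^{-1}(dy-Cm\,dt)-C\hat\xi\,dt\big).$$

The pair $((x-m)/\varepsilon,\hat\xi)$ solves an equation whose coefficients are locally Lipschitz and have linear growth, uniformly in $\varepsilon$. On bounded sets the projection in (3) is inactive for small $\varepsilon$. The coefficients therefore converge locally uniformly to those of the linearized closed loop, and the pair converges in $L^2$.

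The limiting cost is $\mathcal J(u^{\rm ol})+\int_0^T\mathbb E[(\hat\xi^\theta)^\top Q\hat\xi^\theta]\,dt$. In the limit, $(\hat\xi^\theta,\hat\xi^\omega)$ is a critically damped oscillator driven by the innovations, through a bounded gain independent of $\kappa$. The impulse responses of $\hat\xi^\theta$ are $(1+\kappa t)e^{-\kappa t}$ and $te^{-\kappa t}$. Hence $\mathbb E|\hat\xi^\theta|^2=O(1/\kappa)$, and it suffices to take $\kappa$ large. ∎

### From the Kalman filter to Hill's equation

From now on $\lambda$ is a spectral parameter, and $x$ denotes a real value of it. Let $k\in L^2_{\rm loc}$ be real and periodic, and let $\Sigma(k)$ be the spectrum of $d^2/dt^2+k$. We use four classical facts about the equation $\ddot\psi=(\lambda-k)\psi$.

**(S1)** [22, 23] For $\operatorname{Im}\lambda>0$, there is a Floquet solution $\psi$ that decays at $-\infty$. The function $p=\dot\psi/\psi$ is periodic, and satisfies $\operatorname{Im}p>0$ and $\dot p+p^2=\lambda-k$. The exponent $W(\lambda)=\langle p\rangle$ is holomorphic, has positive real part, and extends continuously to $\mathbb R$ as $W=\gamma+i\pi N$.

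The function $\gamma\ge0$ vanishes exactly on $\Sigma(k)$, which is a union of nondegenerate closed intervals. The function $N$ is nonincreasing and vanishes to the right of $\Sigma(k)$. The measure $\nu=-dN$ has support $\Sigma(k)$.

**(S2)** [23] If $\Sigma(k)$ has finitely many gaps, then $W/\sqrt\lambda$ is holomorphic at infinity, and

$$W(\lambda)=\sqrt\lambda\,\Big(1-\frac{\langle k\rangle}{2\lambda}-\frac{\langle k^2\rangle}{8\lambda^2}+O(\lambda^{-3})\Big).$$

**(S3)** [23, Section 3.4] Finite-gap functions of a given period are dense in $L^2$ over that period. Under $L^2$ convergence, $\operatorname{Re}W$ converges locally uniformly on the closed upper half-plane, and $\nu$ converges vaguely.

**(S4)** (Borg [24], Hochstadt [25]; see [26] for integrable potentials.) The spectrum is $(-\infty,e]$ if and only if $k=e$. It is $(-\infty,e_3]\cup[e_2,e_1]$, with $e_3<e_2<e_1$, if and only if $k$ is a time shift of (6).

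Let $\mathcal E$ be the family of sets in (S4). For $E\in\mathcal E$, let $k_E$ be the corresponding constant or wave. For periodic $k$, define

$$F(k)=\langle k^2\rangle+\mu\operatorname{Re}W(\zeta).$$

For a constant, $F(e)=e^2+\mu\operatorname{Re}\sqrt{\zeta-e}$.

**Lemma 6.** *(i) Any two solutions $P,\tilde P$ of (5), with the same $k$ and positive definite initial values, satisfy*

$$\int_0^T(\tilde P_{11}-P_{11})\,dt\le\eta^2\log\frac{\det(P(0)+\tilde P(0))}{\det P(0)} .$$

*(ii) For each $M$ there is a matrix $\bar P$ such that $\int_{t-1}^tk^2\le M$ implies $P(t)\preceq\bar P$, whatever $P(t-1)\succeq0$.*

*(iii) If $k$ is periodic, then (5) has a positive definite periodic solution $\tilde P$ with $\langle k^2+q\tilde P_{11}\rangle=F(k)$. Moreover, $J_T(k)=TF(k)+O(1)$.*

*Proof.* (i) The difference of two solutions $X,Y$ satisfies

$$\frac d{dt}(X-Y)=\bar A(X-Y)+(X-Y)\bar A^\top,\qquad\bar A=A-\frac{(X+Y)C^\top C}{2\eta^2},$$

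where $C=(1\ \ 0)$ and $\operatorname{tr}A=0$. So the flow preserves order. If $X\succ Y$, then

$$\frac d{dt}\log\det(X-Y)=-\frac{X_{11}+Y_{11}}{\eta^2}.$$

Let $P^0$ and $P^+$ be the solutions starting from $0$ and $P(0)+\tilde P(0)$. Apply the last identity to $(P^+,P^0)$ and to $(P,P^0)$, and subtract:

$$\frac1{\eta^2}\int_0^T(P^+_{11}-P_{11})\,dt=\log\frac{\det P^+(0)}{\det P(0)}-\log\frac{\det(P^+-P^0)(T)}{\det(P-P^0)(T)} .$$

The last logarithm is nonnegative, and $\tilde P\preceq P^+$. This proves (i).

(ii) The matrix $P(t)$ is the least error covariance in a linear filtering problem. Compare it with the least-squares estimator based on the observations over $[t-1,t]$. The error of that estimator does not involve the state at time $t-1$. Its covariance is bounded in terms of the transition matrices and the inverse observability Gramian.

The Gramian is positive definite, because a solution with $\theta\equiv0$ also has $\dot\theta\equiv0$. The transition matrices and the Gramian depend continuously on $k$ in the weakly compact ball $\int k^2\le M$. The bound is therefore uniform.

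(iii) Take $p$ from (S1) at $\lambda=\zeta$. Substitution shows that

$$\tilde P=\frac{\sigma\eta}{\operatorname{Im}p}\begin{pmatrix}1&\operatorname{Re}p\\ \operatorname{Re}p&|p|^2\end{pmatrix}$$

solves (5). The imaginary part of $\dot p+p^2=\zeta-k$ reads

$$\frac d{dt}\log\operatorname{Im}p=\frac{\tilde P_{11}}{\eta^2}-2\operatorname{Re}p .$$

Averaging gives $\langle\tilde P_{11}\rangle=2\eta^2\operatorname{Re}W(\zeta)$. The last claim follows by applying (i) in both directions. ∎

### A sum rule

We attach to each $E\in\mathcal E$ a function $\Theta_E=h/R$. For a half-line and for a two-band set, respectively, put

$$R=\sqrt{\lambda-e},\qquad h=\lambda-\frac e2+\Pi(\lambda),$$

$$R=\prod_{j=1}^3\sqrt{\lambda-e_j},\qquad h=\lambda^2-\frac{e_1+e_2+e_3}2\,\lambda+h_0+\Pi(\lambda),$$

where

$$\Pi(\lambda)=\frac\mu{16}\left(\frac{R(\zeta)}{\lambda-\zeta}+\frac{\overline{R(\zeta)}}{\lambda-\bar\zeta}\right).$$

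The real constant $h_0$ is fixed by $\int_{e_3}^{e_2}h/|R|\,dx=0$. Values on $\mathbb R$ are limits from above.

Equivalently, $h$ is the unique real rational function whose finite poles are simple and located at $\zeta,\bar\zeta$, and for which

$$\Theta_E=\sqrt\lambda\,\big(1+\beta_E\lambda^{-2}+O(\lambda^{-3})\big),\qquad\operatorname{Res}_\zeta\Theta_E=\frac\mu{16},\qquad\int_{e_3}^{e_2}\Theta_E\,dx=0. \tag{10}$$

Here $\beta_E$ is some real number, and the last condition applies only to two-band sets.

The function $\Theta_E$ is imaginary on $E$ and real on $\mathbb R\setminus E$. Hence

$$\Phi_E(x)=\operatorname{Re}\int_{\max E}^x\Theta_E$$

is continuous on $\mathbb R$ and vanishes on $E$. It has finitely many zeros outside $E$, because $h$ has finitely many zeros.

**Lemma 7.** *For every $E\in\mathcal E$, we have $F(k_E)=8\beta_E$. For every periodic finite-gap $k$, with $\gamma$ and $\nu$ as in (S1),*

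$$F(k)=F(k_E)+\frac8\pi\int_E\gamma\operatorname{Im}\Theta_E\,dx+8\int_{\mathbb R}\Phi_E\,d\nu . \tag{11}$$

*Proof.* By (S2) and (10),

$$W\Theta_E=\lambda-\frac{\langle k\rangle}2+\Big(\beta_E-\frac{\langle k^2\rangle}8\Big)\frac1\lambda+O(\lambda^{-2}).$$

Integrate around a large upper half-disc and take imaginary parts. The singularities at the endpoints of $E$ are at worst inverse square roots, so they contribute nothing. The arc contributes $\pi(\beta_E-\langle k^2\rangle/8)$ in the limit. The residue term is $\pi\mu\operatorname{Re}W(\zeta)/8$. Thus

$$\int_{\mathbb R}\operatorname{Im}(W\Theta_E)\,dx=\frac\pi8\big(F(k)-8\beta_E\big).$$

The integrand equals $\gamma\operatorname{Im}\Theta_E$ on $E$, and $\pi N\Phi_E'$ outside $E$. Integrate by parts on each component of $\mathbb R\setminus E$. The boundary terms vanish, since $\Phi_E=0$ on $E$ and $N=0$ far to the right. This gives (11) with $8\beta_E$ in place of $F(k_E)$. For $k=k_E$ both integrals vanish, so $F(k_E)=8\beta_E$. ∎

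### Existence of an optimality certificate

Call $E\in\mathcal E$ *certified* if $\Theta_E$ vanishes at the endpoints of $E$, $\operatorname{Im}\Theta_E\ge0$ on $E$, and $\Phi_E\ge0$ on $\mathbb R$.

**Lemma 8.** *A certified set exists. A two-band set is certified if and only if (7) holds for some $e_0\in(e_3,e_2)$.*

*Proof. Step 1: $F(k_E)$ attains its minimum over $\mathcal E$.* Let $F_0$ be the minimum of $F$ over constants, which exists. We may assume that the infimum over $\mathcal E$ is smaller than $F_0$.

First, $\beta_E$ extends continuously to the closed cone $e_3\le e_2\le e_1$. Indeed, as a triple approaches the boundary of the cone, the probability measure proportional to $dx/|R|$ on $(e_3,e_2)$ tends to the point mass at $e_2$. This is clear if the gap shrinks to a point. Otherwise $e_1-e_2\to0$, and the total mass diverges while the mass away from $e_2$ stays bounded.

The limiting $h$ therefore vanishes at $e_2$. The limiting $R$ is $(\lambda-e_2)\sqrt{\lambda-e}$, where $e=e_1$ if $e_2=e_3$, and $e=e_3$ if $e_2=e_1$. By uniqueness in (10), the limit of $h/R$ is $\Theta_{(-\infty,e]}$. So the boundary value of $8\beta_E$ is $F(e)\ge F_0$.

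It remains to show that a minimizing sequence is bounded. The same construction with $\mu=0$ shows that $\langle k_E^2\rangle$ extends continuously to the cone, with boundary value $e^2$. By (6), it is homogeneous of degree two, and positive in the interior. It is also bounded along the sequence. If $S=\max_j|e_j|\to\infty$, then a subsequence of $(e_1,e_2,e_3)/S$ must therefore tend to $(1,1,0)$ or to $(0,-1,-1)$.

For $E'=(-\infty,e]$, write $p_0=\sqrt{\zeta-e}$. Direct computation gives

$$\Phi_{E'}(e+p^2)=\frac23p^3+ep+\frac\mu8\log\Big|\frac{p-p_0}{p+p_0}\Big|\qquad(p>0),$$

$$\operatorname{Im}\Theta_{E'}(x)=-\frac1{\sqrt{e-x}}\Big(x-\frac e2+\frac\mu8\operatorname{Re}\frac{p_0}{x-\zeta}\Big)\qquad(x<e).$$

In the first case take $e=e_3=o(S)$. Then $\Phi_{E'}>0$ on $[e_2,e_1]$ for large $S$. In the second case take $e=e_1=o(S)$. Then $\operatorname{Im}\Theta_{E'}>0$ on $[e_3,e_2]$ for large $S$. In both cases, (11) applied to $E'$ and $k=k_E$ gives $F(k_E)\ge F(e)\ge F_0$. This is a contradiction.

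*Step 2: a minimizer $E$ is certified.* Applying (11) to $k=k_{E'}$, with $E'\in\mathcal E$, shows that two kinds of change strictly lower $F$:

- removing from $E$ an interval on which $\operatorname{Im}\Theta_E<0$;
- adding to $E$ an interval on which $\Phi_E<0$.

Reading the real line from right to left, $R/|R|$ takes the values $1,i$ for a half-line, and $1,i,-1,-i$ for two bands. Suppose that $h\ne0$ at an endpoint. These values show that, near the endpoint, $\operatorname{Im}\Theta_E$ on the band side and $\Phi_E$ on the gap side have opposite signs. Moving the endpoint slightly toward the negative side lowers $F$. Hence $h$, and so $\Theta_E$, vanishes at every endpoint.

If $E$ is a half-line and a sign condition fails, we lower $F$ by opening a small gap or adding a small band. So $E$ is certified.

Now let $E$ have two bands, with $h$ vanishing at the endpoints. Then $h(\lambda)(\lambda-\zeta)(\lambda-\bar\zeta)$ is a monic real quartic divisible by $R^2$. Thus, for some real $e_0$,

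$$\Theta_E=\frac{(\lambda-e_0)R(\lambda)}{(\lambda-\zeta)(\lambda-\bar\zeta)} . \tag{12}$$

The gap condition in (10) forces $e_3<e_0<e_2$. It follows that $\operatorname{Im}\Theta_E>0$ inside both bands. Also, $\Theta_E$ is positive on $(e_3,e_0)$ and $(e_1,\infty)$, and negative on $(e_0,e_2)$. Since $\Phi_E$ vanishes on $E$, it is positive outside $E$. So $E$ is certified.

Finally, for a function of the form (12), the three conditions (10) are exactly the equations (7). Together with uniqueness in (10), this proves the stated equivalence. ∎

### Proof of Theorem 2 and Corollary 3

Let $E$ be certified, and set $k^*=k_E$ and $J^*=F(k_E)$.

*Periodic competitors.* The weights $\operatorname{Im}\Theta_E$ and $\Phi_E$ are continuous and nonnegative. By (11), (S3) and lower semicontinuity, every periodic $k\in L^2_{\rm loc}$ satisfies

$$F(k)\ge J^*+\frac8\pi\int_E\gamma\operatorname{Im}\Theta_E\,dx+8\int_{\mathbb R}\Phi_E\,d\nu\ \ge\ J^* .$$

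Suppose $F(k)=J^*$. Then $\gamma=0$ on $E$, so $E\subset\Sigma(k)$. Also $\Sigma(k)\subset\{\Phi_E=0\}$, which differs from $E$ by finitely many points. As $\Sigma(k)$ has no isolated points, it equals $E$. By (S4), $k$ is a time shift of $k^*$.

In particular, the certified set is unique. Lemma 6(iii) now gives the uniqueness statement and the upper bound in (a).

*Arbitrary competitors.* Let $k\in L^2(0,T)$. Among the numbers $T,T-1,T-2,\dots$ that are at least $1$, let $T'$ be the largest with $\int_{T'-1}^{T'}k^2\le J^*$. If there is none, then $J_T(k)\ge(T-1)J^*$.

Otherwise, the cost on $[T',T]$ is at least $(T-T')J^*$. Extend $k|_{[0,T']}$ periodically, and let $\tilde P$ be the periodic covariance of Lemma 6(iii). Lemma 6(ii), with $M=J^*$, gives $\tilde P(0)=\tilde P(T')\preceq\bar P$. Lemma 6(i) then gives

$$J_{T'}(k)\ge T'J^*-q\eta^2\log\frac{\det(P_0+\bar P)}{\det P_0}.$$

This proves (a).

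*Formulas.* The alternative between (b) and (c) follows from Lemma 8 and the uniqueness of $E$. In the rhythmic case, expanding the logarithm of (12) at infinity gives

$$\beta_E=\operatorname{Re}\zeta^2-\tfrac14(e_1^2+e_2^2+e_3^2+2e_0^2).$$

Since $J^*=8\beta_E$, this is the stated value.

*Positivity.* In the tonic case, $h(e)=0$ reads

$$e=\frac\mu4\operatorname{Re}\frac1{\sqrt{\zeta-e}}, \tag{13}$$

so $e>0$.

In the rhythmic case, put $\alpha_j=\arg(\zeta-e_j)\in(0,\pi)$. The number $\alpha_0+\frac12(\alpha_1+\alpha_2+\alpha_3)$ lies in $(0,5\pi/2)$. By the second equation of (7), it therefore equals $\pi/2$. Hence $\alpha_0<\pi/2$ and $\alpha_1+\alpha_2<\pi$. Since $g-e_j=s\cot\alpha_j$, the first equation of (7) gives

$$e_3=s(\cot\alpha_1+\cot\alpha_2+2\cot\alpha_0)>0 .$$

Therefore $\min k^*=e_1-e_2+e_3>0$. This completes the proof of Theorem 2.

*Corollary 3.* Part (i) follows from Theorems 1 and 2, because $k^*$ defines a plan.

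In part (ii), the conditionally Gaussian theorem [14] applies directly. It gives $\mathbb E\theta_t^2\ge\mathbb EP_{11}(t)$, where $P$ solves (5) along each realization of $k$. Applying Theorem 2(a) to each realization proves the lower bound.

For the upper bound, take $k=k^*$ and

$$\tau=-(g-k^*)\hat\theta-\kappa^2\hat\theta-2\kappa\hat\omega .$$

By Lemma 6(ii), $P$ is bounded on $[0,\infty)$. As in Step 4 of the proof of Theorem 1, $\mathbb E\hat\theta_t^2=O(1/\kappa)$ uniformly in $t$. The cost is thus $J^*+O(1/\kappa)$.

Finally, every policy with constant stiffness costs at least $F_0$. In the rhythmic case $F_0>J^*$, by uniqueness. ∎

### Proof of Theorem 4

**Lemma 9.** *Let $q\le\tilde q$ and $\eta\le\tilde\eta$, with at least one inequality strict. Then the certified sets satisfy $E\subsetneq\tilde E$.*

*Proof.* On the closed upper half-plane, define

$$Y(\lambda)=\operatorname{Re}\int_{\max E}^\lambda\Theta_E-\frac\mu{16}\log\Big|\frac{\lambda-\zeta}{\lambda-\bar\zeta}\Big| .$$

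The residue of $\Theta_E$ is real, so $Y$ is single-valued, and its singularity at $\zeta$ is removable. Thus $Y$ is harmonic, is $C^1$ up to $\mathbb R$, and equals $\Phi_E$ there. By (10), $Y-\frac23\operatorname{Re}\lambda^{3/2}$ has a limit at infinity. Evaluating along the negative axis shows that this limit is zero.

The upward normal derivative on $\mathbb R$ is

$$\partial_nY=-\operatorname{Im}\Theta_E+\varrho,\qquad\varrho(x)=\frac{q\sigma\eta}{4\big((x-g)^2+\sigma^2/\eta^2\big)} .$$

Define $\tilde Y$ and $\tilde\varrho$ likewise. Then $\tilde\varrho>\varrho$ and $\operatorname{Im}\Theta_E\ge0$ on all of $\mathbb R$. So $\partial_n(\tilde Y-Y)>0$ at every real point where $\operatorname{Im}\Theta_{\tilde E}=0$. No such point can be a maximum point of $\tilde Y-Y$.

If $\tilde Y-Y$ were positive somewhere, it would attain its maximum at a real point with $\Phi_{\tilde E}>0$. That point lies outside $\tilde E$, where $\operatorname{Im}\Theta_{\tilde E}=0$, which is impossible. Hence $\tilde Y\le Y$. So $\Phi_{\tilde E}$ vanishes on $E$, and $E\subset\tilde E$.

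If $E=\tilde E$, then $\max E$ is a maximum point of $\tilde Y-Y$ at which $\Theta_{\tilde E}=0$. This is again impossible. ∎

*Part (a).* Let $W,\tilde W$ be the exponents of $k_E,k_{\tilde E}$. Extend $\operatorname{Re}(W-\tilde W)$ evenly across $\mathbb R$. This function is continuous, is harmonic outside $\tilde E$, and tends to zero at infinity. On $\tilde E$ it is nonnegative and not identically zero. It is therefore positive outside $\tilde E$.

In the variable $\sqrt{\lambda-\max\tilde E}$, it is a positive harmonic function on the right half-plane. By Harnack's inequality it is at least $c/\sqrt\lambda$ for large real $\lambda$, with $c>0$. Comparing with (S2) gives $\langle k_{\tilde E}\rangle>\langle k_E\rangle$.

For (b) and (c) we use three observations.

**(O1)** The rhythmic set of parameters $(q,\eta)$ is open. Indeed, it is $\{J^*<F_0\}$, where $F_0$ is continuous and $J^*$, an infimum of continuous functions, is upper semicontinuous. On the tonic set the optimal level is continuous, because it is the unique minimizer of $F(e)$.

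**(O2)** In the rhythmic case, (7) gives $e_3<4g/5<e_1$. By Lemma 9, a tonic optimum at smaller parameters lies below $4g/5$, and a tonic optimum at larger parameters lies above $4g/5$. So when $q$ or $\eta$ alone varies, the rhythmic set is an interval.

**(O3)** For $e>0$, write $\sqrt{\zeta-e}=r\exp(i\varphi)$ with $0<\varphi<\pi/2$. Then $e=g-s\cot2\varphi$ and $s=r^2\sin2\varphi$. Equation (13) becomes

$$\mu=M(e):=\frac{4er}{\cos\varphi}.$$

The function $M$ is continuous, tends to $0$ as $e\to0$, and tends to infinity as $e\to\infty$. When $\mu=M(e)$, factoring $\lambda-e$ out of $h$ gives

$$\Theta_{(-\infty,e]}=\frac{\sqrt{\lambda-e}\;n(\lambda)}{(\lambda-\zeta)(\lambda-\bar\zeta)},\qquad n(x)=(x-g)^2+s^2+\frac e2(x-g+s\tan\varphi).$$

The half-line is certified if $n\ge0$ on $\mathbb R$. The minimum of $n$ is at $g-e/4$, so for $e\ge4g/5$ this condition is also necessary. Evaluating the minimum, we find

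$$n\ge0\text{ on }\mathbb R\iff e\le\frac{4s(1+\sin\varphi)}{\cos\varphi}\iff\frac gs\le\Psi(\varphi). \tag{14}$$

*Part (b).* With $t=\sin\varphi$,

$$\Psi'(\varphi)=\frac{(2t+1)(4t^2+2t-1)}{2t^2(1-t^2)} .$$

So $\Psi$ decreases up to $\varphi=\pi/10$ and then increases to infinity. Since $(1+\sin\varphi)/\cos\varphi=\tan(\pi/4+\varphi/2)$, its minimum is $5\cot(\pi/5)$.

If $g/s\le5\cot(\pi/5)$, every $e>0$ satisfies (14). As $M$ takes all positive values, the optimum is tonic for every $q$.

Now suppose $g/s>5\cot(\pi/5)$. Every $e\le4s$ satisfies (14), so the optimum is tonic for small $q$. Let $e_+$ be the level corresponding to $\varphi_+$. It satisfies (14) with equality, so it is optimal for $\mu=M(e_+)$. Moreover,

$$e_+=4s\tan\Big(\frac\pi4+\frac{\varphi_+}2\Big)>4s\cot2\varphi_+=4(g-e_+),$$

so $e_+>4g/5$. Levels slightly below $e_+$ violate (14), and hence are never optimal.

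If $\mu$ is slightly below $M(e_+)$, a tonic optimum would lie slightly below $e_+$, by (O1) and Lemma 9. These values of $\mu$ are therefore rhythmic. By (O1) and (O2), the rhythmic set is an open interval with upper end $M(e_+)$. Substituting $r^2=s/\sin2\varphi_+$ gives the formula for $q_+$.

*Part (c).* For small $\eta$ the optimum is tonic by (b). Its level satisfies $e^2\le F(0)=O(\eta^{3/2})$, so it tends to zero with $\eta$.

Every $e\ge2g$ satisfies (14), because

$$4s\tan\varphi=4(|\zeta-e|+e-g)\ge8(e-g)\ge e .$$

As $\eta\to\infty$, we have $M(2g)=16gr^3\sin\varphi/s=O(\eta)$, whereas $\mu=2q\eta^2$. So for large $\eta$ the equation $M(e)=\mu$ has a root $e\ge2g$, and this level is optimal.

By (O1) and (O2), the rhythmic set is empty if and only if the level $4g/5$ is optimal for some $\eta$. If the set is not empty, it has the form stated in (c).

For $e=4g/5$, we have $s=(g/5)\tan2\varphi$ with $0<\varphi<\pi/4$. Since $\mu s^2=2q\sigma^2$, the equation $\mu=M(e)$ becomes

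$$q\sigma^2=8\Big(\frac g5\Big)^{7/2}\frac{\tan^22\varphi}{\cos\varphi\sqrt{\cos2\varphi}} .$$

The right side increases from $0$ to infinity, so this equation determines $\varphi$, and hence $\eta$. Condition (14) now reads $\cot2\varphi\le\tan(\pi/4+\varphi/2)$, that is, $\varphi\ge\pi/10$. This is equivalent to $q\sigma^2\ge\Lambda g^{7/2}$. ∎

### Proof of Proposition 5

Write $u_1=u_2=u$, so that the effort is $2u^2$. Let $A_0(u)$ be the $2\times2$ mechanical block of $A$.

*Constant plans.* Put $u_*=(k_g-k_{s_0})/(4k_s)$. If $u\ge u_*$, the effort is at least $2u_*^2$. If $u<u_*$, then $A$ has an eigenvalue $\lambda\ge\lambda_0>0$, where $\lambda_0$ is independent of $u$ and $\sigma$. An eigenvector is

$$X=\Big(1,\ \lambda,\ \frac1{1+\lambda\rho_p},\ \frac1{1+\lambda\rho_v}\Big)^\top .$$

By Riccati comparison, $P$ dominates the solution with $G=0$ that starts from a small positive multiple of $XX^\top$. That solution is $\alpha(t)XX^\top$, where $\dot\alpha=2\lambda\alpha-|H^{-1}CX|^2\alpha^2$. Hence

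$$\liminf_{t\to\infty}P_{11}(t)\ge\frac{2\lambda_0}{\eta_p^{-2}+\eta_v^{-2}} .$$

Both lower bounds are independent of $\sigma$.

*Periodic plans.* The matrix $A_0(0)$ has real eigenvalues. By assumption, the eigenvalues of $A_0(1)$ have imaginary parts $\pm\Omega$, with $\Omega>0$. So $\exp(\pi A_0(1)/\Omega)$ is a negative multiple of the identity.

Fix $\ell>0$. The trace of $\exp(\ell A_0(0))\exp(tA_0(1))$ is positive at $t=0$ and negative at $t=\pi/\Omega$. It therefore vanishes at some $t_\ell$ in between. Alternate $u=1$ for a time $t_\ell$ with $u=0$ for a time $\ell$. The mechanical monodromy matrix then has trace zero, and its determinant lies in $(0,1)$ because of damping. The mechanical system is thus exponentially stable.

Since $P$ is at most the open-loop covariance, the long-run mean of $P_{11}$ is at most $c_\ell\sigma^2$, with $c_\ell$ independent of $\sigma$. The mean effort is at most $2\pi/(\Omega\ell)$. Let $\sigma\to0$, and then $\ell\to\infty$. ∎
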